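\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Ra}{\mathcal{R}_{\mathrm{approx}}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{pure}}}

\title{The Key-Rate Region of Successive Refinement of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user publishes one randomized output computed from $T$ samples, and $d$ analysts with nested keys decode it at $d$ levels of differential privacy. How much randomness does this take? Under approximate privacy we give the exact trade-off among total randomness, key rates and utilities, for every finite source, all privacy levels and every $d$. Each key must be as long as the information that separates two consecutive analysts, and all other randomness can have rate zero. In particular, randomness can be reused across samples. The same region holds under pure privacy when at most two levels are finite. With three finite levels it fails, already for a uniform bit. For this source and a perfectly secret public output, we find the exact pure-privacy rate of the most widely shared key, which can be about $2^{d-2}$ times its rate under approximate privacy. The total key rate, in contrast, grows by a factor of at most $4/3$. We also obtain the exact privacy-utility-randomness trade-off for estimating a sequence of distributions.
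\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} limits the influence of one record on what an observer sees. Often there are several observers, who are trusted to different degrees. Girgis, Data, Chaudhuri, Fragouli and Diggavi~\cite{GDCFD} proposed to serve all of them from a single public output, giving each analyst a key that removes part of the noise. They called this \emph{successive refinement of privacy} and asked two questions about it. What is the least randomness that gives every analyst the best utility its privacy level allows? Can a user with $T$ samples spend less than $T$ times the cost of one? For the first question they gave a cascade of randomized responses, without a lower bound. For the second they proved that the answer is no when one analyst must recover the data.

We study the two questions together, in the limit of many samples. Three cases emerge.

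{\sf (i)} Under $(\epsilon,\delta)$-privacy with $\delta\to0$, the whole trade-off has a single-letter description, for any number of analysts.

{\sf (ii)} Under pure privacy with at most two finite levels, the description is the same. This covers two analysts, and also three analysts of whom one may recover the data.

{\sf (iii)} Under pure privacy with three or more finite levels, strictly longer keys can be needed. The privacy constraint of a highly trusted analyst lengthens the keys that separate the \emph{less} trusted analysts from one another.

\subsection{Motivation}

Keys have to be generated, delivered and kept secret, so their length is the price of hierarchical access. In the high privacy regime the cascade of~\cite{GDCFD} spends about one bit per sample or more, and its cost grows without bound as levels are added. Yet an analyst at level $\epsilon$ learns only $\mathcal{O}(\epsilon^2)$ bits per sample. Shannon's theorem on perfect secrecy~\cite{Shannon} suggests that a key should only be as long as the information it hides. That principle concerns averages, whereas differential privacy constrains every input and every output. We determine when the principle survives.

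\subsection{Contributions}

$\bullet$ We characterize the region of achievable total randomness, key rates and losses under approximate privacy (Theorem~\ref{th:region}), and under pure privacy with at most two finite levels (Theorem~\ref{th:two}).

$\bullet$ For a binary source we prove that pure privacy adds a strictly positive penalty to every key except the first (Theorem~\ref{th:pure}). Our bound is exact for the last key when the public output is perfectly secret. We also show that the penalty on the sum of the key rates is at most one third.

$\bullet$ For distribution estimation with $n$ users, we find the exact leading constants of all analysts' minimax risks as a function of the key rates (Theorem~\ref{th:est}).

The full pure-privacy region with three or more finite levels remains open. Our mechanisms are random block codes that release their output after the last sample, as the sequence model of~\cite{GDCFD} permits. We make no claim of computational efficiency.

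\subsection{Related work}

Correlated releases at several privacy levels appear in~\cite{XTC,KHP,ARNP}, which do not minimize randomness. Canonne, Su and Vadhan~\cite{CSV} showed that a batch of counting queries can be answered with few random bits, and Ghentiyala et al.~\cite{GKKM} did so with optimal error. Private mechanisms are compressed in~\cite{BS,FT,PPR,BL}. These works on randomness and compression treat one privacy level, where no key is needed and the obstruction in {\sf (iii)} does not arise. In the local model, pure and approximate privacy have essentially the same statistical power~\cite{BNS}; we show that their key rates on a sequence of samples differ.

Successive refinement without privacy was characterized in~\cite{EC,Rimoldi}. The lossy Shannon cipher system was studied by Yamamoto~\cite{Yamamoto} and by Schieler and Cuff~\cite{SC}, with secrecy measured on average. Our converse for Theorem~\ref{th:region} uses the standard auxiliary variable of that literature, and encrypting the layers of a superposition code also comes from there. Wu, Bai and Zhou~\cite{WBZ} treat a two-layer cipher under maximal leakage to an eavesdropper, with no limit on what the key holders learn. Liu and Zhang~\cite{LZ} find, up to constants, the error of linear recovery from a public message under concentrated privacy together with one secret message.

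Our code is a likelihood encoder~\cite{SCP} that may erase its output, as in~\cite{BS}. We also use random binning in the manner of~\cite{YAG} and Newman's sampling argument~\cite{Newman}. The new ingredients are a way to truncate the likelihoods of all layers consistently (Section~\ref{sec:code}) and the converse for pure privacy (Section~\ref{sec:lower}).

\subsection{Paper organization}

Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:num} evaluates them on examples. Section~\ref{sec:code} builds the code behind all our upper bounds. Sections~\ref{sec:region}--\ref{sec:est} prove the theorems. Two routine lemmas are proved in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\textbf{Notation:} Logarithms are natural. We write $h$ for the binary entropy and $\KL(a\|b)$ for the binary divergence. Databases $\bx,\bx'\in[k]^T$ are \emph{neighbors} if they differ in one sample. For a positive function $F$ on $[k]^T$, let $\Lip(F)$ be the maximum of $|\ln F(\bx)-\ln F(\bx')|$ over neighbors. Then $\Lip(FG)\le\Lip(F)+\Lip(G)$ and $\Lip(\min\{F,G\})\le\max\{\Lip(F),\Lip(G)\}$.

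\subsection{Hierarchical Mechanisms}

An observation $Z$ is $(\epsilon,\delta)$-DP if $\Pr[Z\in S|\bx]\le e^{\epsilon}\Pr[Z\in S|\bx']+\delta$ for all sets $S$ and all neighbors. For $T=1$ and $\delta=0$ we say $\epsilon$-LDP. Fix $d\ge2$ levels $\infty\ge\epsilon_1>\dots>\epsilon_d\ge0$. An infinite level imposes no constraint.

\begin{definition}
A \emph{hierarchical mechanism} consists of a finite random key $U$ independent of the data, a public output $C$ that is a function of $(X^T,U)$, and keys $K_1,\dots,K_{d-1}$ that are functions of $U$. Analyst $j$ observes
\[
Z_j=(C,K_j,\dots,K_{d-1}),
\]
so that $Z_d=C$. The mechanism is \emph{$\delta$-private} if each $Z_j$ is $(\epsilon_j,\delta)$-DP.
\end{definition}

There is no randomness besides $U$, public or private. Nesting the keys expresses that a coalition of analysts must respect the level of its most trusted member. The cascade of~\cite{GDCFD} has this property.

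\subsection{Problem Formulation}

\textbf{\em Per-sample loss:} Let $X^T$ be i.i.d.\ with a law $P$ of full support on $[k]$. Analyst $j$ computes from $Z_j$ a sequence $Y_j^T$ over a finite alphabet and suffers the loss $\frac1T\sum_t\E\,\ell_j(X_t,Y_{j,t})$. The law $P$ enters only here, since privacy is required for all databases.

A tuple $(R,R_1,\dots,R_{d-1},D_1,\dots,D_d)$ belongs to $\Ra$ if there are $\delta_T$-private mechanisms with $\delta_T\to0$ such that, as $T\to\infty$,
\begin{equation}\label{eq:rates}
H(U)\le T(R+o(1)),\qquad H(K_j)\le T(R_j+o(1)),
\end{equation}
and analyst $j$ has loss at most $D_j+o(1)$. It belongs to $\Rp$ if this is possible with $\delta_T=0$. Both regions are closed, by a diagonal argument.

\textbf{\em Sequence of distribution estimation:} Each of $n$ users applies her own hierarchical mechanism, with an independent key. All samples are independent, and those at time $t$ have an unknown law $\bp^{(t)}$. Analyst $j$ sees $Z_j$ for every user and has risk
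\[
r_j=\sup_{\bp^{(1)},\dots,\bp^{(T)}}\frac1T\sum_{t=1}^T\E\|\hat\bp_j^{(t)}-\bp^{(t)}\|_2^2 .
\]
Constants $c_1,\dots,c_d\in(0,\infty]$ are \emph{achievable at rates} $(R,R_1,\dots,R_{d-1})$ if there is a sequence of $\delta$-private schemes, with $n\to\infty$, $\delta\to0$ and any block lengths $T$, in which all users satisfy~\eqref{eq:rates} uniformly and $\limsup nr_j\le c_j$ for all $j$.

\subsection{Chains}

A \emph{chain} is a tuple of finite random variables $V_1,\dots,V_d$, jointly distributed with one sample $X$, such that $V_{j+1}$ is a function of $V_j$. It is \emph{private} if each channel $X\to V_j$ is $\epsilon_j$-LDP.

We view a chain as a tree. The nodes at level $j$ are the values of $V_j$, and the root is at level $d+1$, with $V_{d+1}$ constant. A node $v$ has probability $P(v)>0$ and label $L_v(x)=\Pr[V_j=v|X=x]$. In general, a \emph{labeling} assigns vectors in $\mathbb{R}_+^k$ to the nodes so that the root has the all-ones vector and each internal node has the sum of its children's vectors. It is \emph{private} if $L_v(x)\le e^{\epsilon_j}L_v(x')$ for all $x,x'$ and all $v$ at each level $j$.

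A \emph{functional} of a chain is a sum $\sum_v\varphi(L_v)$ over one level, where $\varphi$ is continuous and positively homogeneous of degree one. Examples are $H(X|V_j)$, the least loss $\min_g\E\,\ell_j(X,g(V_j))$, and, for finite $\epsilon_j$, the \emph{privacy excess} $\sum_v\sum_{x,x'}(L_v(x)-e^{\epsilon_j}L_v(x'))^+$. The following lemma is proved in Appendix~\ref{app:compact}.

\begin{lemma}\label{lem:compact}
The value vectors of any $m$ functionals, taken over all chains, form a compact convex set. Each is attained by a chain in which every node has at most $k+m$ children.
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{The Key-Rate Region}

\begin{theorem}\label{th:region}
A tuple belongs to $\Ra$ if and only if there is a private chain with
\begin{equation}\label{eq:region}
R\ge I(X;V_1|V_d),\qquad R_j\ge I(X;V_j|V_{j+1})\quad(j<d),
\end{equation}
and $D_j\ge\min_g\E\,\ell_j(X,g(V_j))$ for all $j$. It suffices to consider chains with at most $k+3d$ children per node. If all the inequalities are strict, one can take $\delta_T=e^{-\Omega(T)}$.
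\end{theorem}

\begin{theorem}\label{th:two}
If at most two of the levels are finite, then $\Rp=\Ra$.
\end{theorem}

\begin{remark}
The total randomness is the information that the first analyst has and the public lacks. Suppose that $X$ is uniform, $d=2$, and the first analyst must recover $X$. Then the least $R$ is $\min H(X|V_2)$, which is the least entropy of a distribution on $[k]$ whose masses are within a factor $e^{\epsilon_2}$ of each other. This is the rate in~\cite[Theorem~6]{GDCFD}, here with exact recovery relaxed to a vanishing symbol error rate.
\end{remark}

\subsection{Pure Privacy with Three or More Levels}

Let $X$ be a uniform bit, let all losses be Hamming losses, and let $\epsilon_1<\infty$. Put
\[
z(\lambda)=\frac1{1+e^{\lambda}},\qquad z_j=z(\epsilon_j),\qquad \theta_j=1-2z_j,\qquad q_j=\frac{z_{j+1}-z_j}{1-2z_j}.
\]
The least possible loss at level $j$ is $z_j$. Call a tuple \emph{optimal} if $D_j=z_j$ for all $j$. The \emph{cascade} $X\to Y_1\to\dots\to Y_d$ of binary symmetric channels with crossover probabilities $z_1,q_1,\dots,q_{d-1}$ attains these losses. In any private chain that attains them, the posterior of $X$ given $V_j$ always has masses $z_j$ and $1-z_j$. So by Theorem~\ref{th:region}, an optimal tuple lies in $\Ra$ exactly when
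\begin{equation}\label{eq:binary}
R\ge h(z_d)-h(z_1),\qquad R_j\ge h(z_{j+1})-h(z_j).
\end{equation}

\begin{remark}\label{rem:reuse}
For $T=1$ and $\epsilon_d>0$, a pure mechanism with losses $z_j$ must produce the joint law of the cascade (Lemma~\ref{lem:rigid}). Hence $H(U)\ge H(Y_1,\dots,Y_d|X)=h(z_1)+\sum_jh(q_j)$, and the scheme of~\cite{GDCFD} is exactly optimal for one bit. This cost is at least $h(z_d)$, so it exceeds the rate in~\eqref{eq:binary}. Randomness can therefore be reused across samples. By Theorem~\ref{th:two}, for $d=2$ this is so even under pure privacy.
\end{remark}

Let $\psi_z(\lambda)=\ln(1-z+ze^{\lambda})-\lambda z$, which is positive for $\lambda>0$. For $i<j<d$ let $\alpha_{ij}=q_i\prod_{i<l<j}(1-q_l)$, and define
\begin{equation}\label{eq:penalty}
\pi_j=\max_{\lambda\ge\epsilon_{j+1}}\Big[\sum_{i<j}\alpha_{ij}\,\psi_{z_i}(\lambda-\epsilon_{j+1})-\KL\big(z_j\|z(\lambda)\big)\Big].
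\end{equation}
Taking $\lambda=\epsilon_j$ shows that $\pi_1=0$ and that $\pi_j>0$ for $2\le j<d$.

\begin{theorem}\label{th:pure}
For a uniform bit and $\epsilon_1<\infty$, the following hold.

(1) Every optimal tuple in $\Rp$ satisfies
\[
R_j\ge h(z_{j+1})-h(z_j)+\pi_j\quad(j<d),\qquad R\ge h(z_d)-h(z_1)+\sum_{j<d}\pi_j .
\]
In particular, $\Rp\ne\Ra$ whenever $d\ge3$.

(2) If $\epsilon_d=0$, the bound on $R_{d-1}$ is attained. If also $d=3$, the bounds on $R_1$ and $R_2$ are attained simultaneously.

(3) For all $d$ and all levels, some optimal tuple in $\Rp$ has
\[
\sum_{j<d}R_j\le\tfrac43\big(h(z_d)-h(z_1)\big),\qquad R\le\sum_{j<d}R_j+\tfrac13\big(\ln2-h(z_1)\big).
\]
\end{theorem}

The penalty arises as follows. The posterior of analyst $j-1$ cannot decay faster than its privacy level allows. On the samples where analysts $j-1$ and $j$ disagree, its tail points towards the estimate of analyst $j$. These tails add up to a peak in the posterior of analyst $j$, located on atypical databases. Approximate privacy can ignore the peak. Under pure privacy, $K_j$ must hide it from analyst $j+1$.

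\begin{remark}
Each added analyst can double the last key. Take $\epsilon_d=0$ and $\epsilon_j=\eta^j$ for $j<d$, and let $\eta\to0$. Then $\alpha_0=1-\sum_i\alpha_{i,d-1}$ tends to $2^{-(d-2)}$. The exact pure rate of $K_{d-1}$ is
\[
\max_{\lambda\ge0}\Big[\frac{\lambda\theta_{d-1}}2-\ln\cosh\frac\lambda2+\sum_i\alpha_{i,d-1}\psi_{z_i}(\lambda)\Big].
\]
At $\lambda=2\theta_{d-1}/\alpha_0$ the bracket is $(2^{d-2}+o(1))\,\theta_{d-1}^2/2$, while the rate in~\eqref{eq:binary} is $(1+o(1))\,\theta_{d-1}^2/2$.
\end{remark}

\subsection{Sequence of Distribution Estimation}

Let $X$ have the uniform law $\bp_0$ on $[k]$. Write $\nu_V$ for its posterior given $V$, and put $\chi^2(V)=k\,\E\|\nu_V-\bp_0\|_2^2$.

\begin{theorem}\label{th:est}
The constants $c_1,\dots,c_d$ are achievable at rates $(R,R_1,\dots,R_{d-1})$ if and only if some private chain on a uniform $X$ satisfies~\eqref{eq:region} and
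\[
c_j\ge\frac{(k-1)^2}{k\,\chi^2(V_j)}\qquad\text{for all }j .
\]
If at most two levels are finite, the same holds with $\delta=0$.
\end{theorem}

With one level and unlimited randomness, the exact constant is due to Ye and Barg~\cite{YB}. For $k=2$, the theorem says that all analysts reach their optimal constants $1/(2\theta_j^2)$ exactly when~\eqref{eq:binary} holds.

\section{Numerical Evaluation}\label{sec:num}

The table gives the total randomness, in bits per sample, for a uniform bit and optimal losses. The entries are evaluations of the formulas above. The second row uses the ten levels from the experiments in~\cite{GDCFD}.

\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Privacy levels & Cascade~\cite{GDCFD} & Optimum, $\delta\to0$ & Optimum, $\delta=0$\\
\hline\hline
$1,\ 0.5$ & $1.63$ & $0.116$ & $0.116$\\
\hline
$2,\ 1.8,\ 1.7,\dots,1.1,\ 1$ & $2.13$ & $0.313$ & at most $0.58$\\
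\hline
\end{tabular}
\end{center}

For the levels $(\ln3,\ln2,0)$, the least rate of $K_2$ is $0.0566$ nats under approximate privacy and $0.0667$ nats under pure privacy.

\section{Private Layered Codes}\label{sec:code}

To describe a layer with few bits, one must truncate its likelihood on atypical databases. Doing this separately in each layer destroys pure privacy, because the likelihood of a node must remain the sum of those of its children. We truncate all layers together, using the following object.

\begin{definition}
A \emph{frozen family} for a chain $L$ is a collection of labelings $L^J$, $J\subseteq[d]$, of its tree such that $L^\emptyset=L$ and:

(F1) the labels of $L^J$ at level $j$ depend only on $J\cap\{j,\dots,d\}$;

(F2) each level $j\in J$ is \emph{frozen}, that is, $L^J_w=P(w|v)L^J_v$ for every node $w$ at level $j$ with parent $v$.

\noindent The family is \emph{private} if every $L^J$ is. Its \emph{costs} are $\Delta_J=\E\ln\big(L_{V_1}(X)/L^J_{V_1}(X)\big)\ge0$. Numbers $a_1,\dots,a_d$ \emph{cover} the family if $\sum_{j\in J}a_j\ge\Delta_J$ for all $J$. We then put $\sigma=\sum_ja_j-I(X;V_1)$.
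\end{definition}

Since $\Delta_{[d]}=I(X;V_1)$, we have $\sigma\ge0$. To specify a family, one descends from the root and says how the labels split at each level outside $J$ that comes after a level in $J$.

\begin{lemma}\label{lem:code}
Let $\epsilon_d>0$, and let $a_1,\dots,a_d$ cover a frozen family for a private chain. For every $\gamma>0$ and all large $T$ there is a randomized encoder $\bx\mapsto(M_d,\dots,M_1)$, with $M_j\in\{0,\dots,N_j\}$, such that:

(a) $a_j\le\frac1T\ln N_j\le a_j+\gamma$.

(b) The prefix $(M_d,\dots,M_j)$ determines a sequence $\hat V_j^T$. For i.i.d.\ inputs, the law of $(X_t,\hat V_{j,t})$ averaged over $t$ is within total variation distance $\gamma$ of the law of $(X,V_j)$.

(c) For finite $\epsilon_j$, this prefix is $(\epsilon_j',e^{-\Omega(T)})$-DP, where $\epsilon_j'<\epsilon_j$ does not depend on $T$. If the family is private, the prefix is $(\epsilon'_j,0)$-DP.

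(d) For every $\bx$ there is a set $\mathcal{E}_\bx$ of outputs with probability at most $\gamma$, such that every other output either is all zero, or has no zero entry and has probability at least $e^{-T(\sigma+\gamma)}$.
\end{lemma}

\begin{proof}
Replace each $L^J_v$ by $(1-\zeta)L^J_v+\zeta P(v)\mathbf 1$ for a small $\zeta>0$. This preserves $P(v)$, (F1) and (F2). It does not increase the costs, by convexity of the divergence, and it changes the law of the chain arbitrarily little. We may therefore assume that all labels are positive and that all the privacy inequalities we use are strict. It then suffices to prove the lemma for small $\gamma$, with $\mathcal{O}(\gamma)$ in place of $\gamma$.

\textbf{Truncation.} A \emph{word} $\bv$ at level $j$ is a sequence of $T$ nodes of that level. Children of words are defined coordinatewise, and $P(\bv)$ and $L^J_\bv(\bx)$ are products over the coordinates. With $a_j'=a_j+\gamma$, define
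\[
F_\bv(\bx)=\min_{J\subseteq\{j,\dots,d\}}\ e^{T\sum_{i\in J}a_i'}\,L^J_\bv(\bx).
\]
Thus $F_\bv\le L_\bv$, and $F\equiv1$ at the root. For $\bv$ at level $j+1$ and its children $\bw$,
\begin{equation}\label{eq:two}
\sum_\bw F_\bw\le F_\bv,\qquad F_\bw\le e^{Ta_j'}P(\bw|\bv)F_\bv .
\end{equation}
To see this, let $J$ attain the minimum for $F_\bv(\bx)$. Bounding $F_\bw(\bx)$ by its term for $J$ gives the first inequality. Bounding it by its term for $J\cup\{j\}$ gives the second, by (F1) and (F2).

\textbf{Typical pairs.} Let $\dist(\bx,\bv)$ be the $\ell_1$ distance from the joint type of $(\bx,\bv)$ to the law of $(X,V_j)$. For nonempty $J$ we have $\sum_{i\in J}a_i'\ge\Delta_J+\gamma$. So there is $\tau>0$ such that every word $\bu$ at level $1$ with $\dist(\bx,\bu)\le(2d+2)\tau$ satisfies
\begin{equation}\label{eq:leaf}
F_\bu(\bx)=L_\bu(\bx)\ge P(\bu)\,e^{T(I(X;V_1)-\gamma)} .
\end{equation}
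Put $\tau_j=(2(d-j)+3)\tau$. Call a pair $(\bx,\bv)$ at level $j$ \emph{typical} if $\dist(\bx,\bv)\le\tau_j$, and \emph{nearly typical} if $\dist(\bx,\bv)\le\tau_j+\tau$.

Let $(\bx,\bv)$ be nearly typical at level $j+1$. Draw a level-$1$ descendant $\bu$ of $\bv$ with probability $L_\bu(\bx)/L_\bv(\bx)$. Its coordinates are independent, and the expected joint type of $(\bx,\bu)$ is at distance $\dist(\bx,\bv)$ from the law of $(X,V_1)$. By Hoeffding's inequality, $\dist(\bx,\bu)\le\tau_j$ except with probability $e^{-\Omega(T)}$. Any such $\bu$ satisfies~\eqref{eq:leaf}, and its ancestor at level $j$ is typical with $\bx$. The first inequality in~\eqref{eq:two} now gives
\begin{equation}\label{eq:full}
(1-e^{-\Omega(T)})L_\bv(\bx)\le\sum_{\bw:\,(\bx,\bw)\text{ typical}}F_\bw(\bx)\le F_\bv(\bx)\le L_\bv(\bx).
\end{equation}

\textbf{Codebooks.} For each word $\bv$ at level $j+1$, draw $N_j=\lceil e^{T(a_j'+\gamma)}\rceil$ children $\bw_m$ independently from $P(\cdot|\bv)$, and let
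\[
\omega_m(\bx)=\frac{F_{\bw_m}(\bx)}{P(\bw_m|\bv)F_\bv(\bx)} .
\]
By~\eqref{eq:two}, $\omega_m(\bx)\le e^{Ta_j'}$ and $\E\,\omega_m(\bx)\le1$. Consider the averages over $m$ of $\omega_m(\bx)$ and of $\omega_m(\bx)\mathbf 1\{(\bx,\bw_m)\text{ typical}\}$. By Bernstein's inequality, each is within $e^{-\gamma T/3}$ of its mean except with probability $2\exp(-e^{\gamma T/3}/3)$. There are only $k^T$ databases. We can therefore fix, for each $\bv$, a codebook for which both estimates hold for all $\bx$.

\textbf{Encoder.} The encoder walks down from the root. At a word $\bv$ of level $j+1$, it sets $M_j=m$ and moves to $\bw_m$ with probability $g_\bv(\bx)\omega_m(\bx)/N_j$, where
\[
g_\bv(\bx)=(1-\gamma)\exp\big(-\gamma^2T(\dist(\bx,\bv)-\tau_{j+1})^+\big).
\]
Otherwise it stops and sets $M_j=\dots=M_1=0$. If $(\bx,\bv)$ is nearly typical, both averages are $1\pm e^{-\Omega(T)}$ by~\eqref{eq:full}. If not, they are at most $2$ and $g_\bv(\bx)=e^{-\Omega(T)}$. Hence, for every $\bx$ and $\bv$,
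\begin{equation}\label{eq:step}
\Pr[\text{stop}]=1-g_\bv(\bx)\pm e^{-\Omega(T)}\ge\gamma/2,\qquad \Pr[\text{move to an atypical child}]\le e^{-\Omega(T)} .
\end{equation}
Changing one sample changes $\dist$ by at most $2/T$, so $\Lip(g_\bv)\le2\gamma^2$. By~\eqref{eq:step}, the stopping probability has $\Lip$ at most $5\gamma$.

Consider a prefix $(M_d,\dots,M_j)$ whose last visited word is $\bv$. Its probability telescopes to
\begin{equation}\label{eq:prefix}
\frac{F_\bv(\bx)\,G(\bx)}{P(\bv)\prod_iN_i},
\end{equation}
where $i$ runs over the levels entered. Here $G\le1$ is a product of at most $d$ factors $g$ and at most one stopping probability, so $\Lip(G)=\mathcal{O}(\gamma)$.

\textbf{The four properties.} Property (a) is immediate. For (b), let $\hat V_j^T$ be the word visited at level $j$, or a fixed word if the walk has stopped. An i.i.d.\ input is typical with the root with probability $1-o(1)$. By~\eqref{eq:step}, the walk then reaches level $1$ through typical words with probability $1-\mathcal{O}(\gamma)$.

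For (c), suppose first that the family is private. Then $\Lip(F_\bv)\le\max_J\Lip(L^J_\bv)$, which is below $\epsilon_j$ by a fixed margin, and~\eqref{eq:prefix} gives pure privacy for small $\gamma$. For a general family, except with probability $e^{-\Omega(T)}$ under $\bx$, the word $\bv$ is the root or is typical with $\bx$. In the latter case it is nearly typical with every neighbor $\bx'$. In both cases $F_\bv/L_\bv=1-o(1)$ at $\bx$ and at $\bx'$, by~\eqref{eq:leaf} and~\eqref{eq:full}. The strict privacy of $L$ then bounds the ratio of~\eqref{eq:prefix} at the two inputs.

For (d), if $g_{\mathrm{root}}(\bx)<\gamma$, let $\mathcal{E}_\bx$ contain all outputs except the all-zero one. Otherwise let it contain the walks that move to an atypical word or stop after leaving the root. By~\eqref{eq:step} its probability is $\mathcal{O}(\gamma)$. Every remaining nonzero output has $G\ge\gamma(1-\gamma)^d$, so its probability is at least $e^{-T(\sigma+\mathcal{O}(\gamma))}$ by~\eqref{eq:leaf} and~\eqref{eq:prefix}.
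\end{proof}

The encoder must run on a key that is independent of the data. The next lemma, proved in Appendix~\ref{app:seed}, provides one.

\begin{lemma}\label{lem:seed}
Let $\gamma<1/2$. Suppose that each of $m$ distributions on a set of size $N$ gives mass at least $1-\gamma$ to some set of at most $A$ points. Then there is a finite random variable $U_0$ with $H(U_0)\le\ln(2\lceil A/\gamma\rceil)+2\gamma\ln(mN)$ such that each distribution is the law of a function of $U_0$.
\end{lemma}

If $\epsilon_d=0$, then $V_d$ is independent of $X$, and replacing it by a constant changes none of the quantities in our theorems. In that case we always do so. We then build frozen families and codes on levels $1,\dots,d-1$ only, set $a_d=0$, and omit $M_d$.

\begin{lemma}\label{lem:inner}
Let $a_1,\dots,a_d$ cover a frozen family for a private chain. The tuple with $R_j=a_j$, $R=\sum_{j<d}a_j+\sigma$ and the losses of the chain lies in $\Ra$. It lies in $\Rp$ if the family is private.
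\end{lemma}

\begin{proof}
By Lemma~\ref{lem:code}(d) and Lemma~\ref{lem:seed}, the encoder is a function of $\bx$ and of a variable $U_0$ with $H(U_0)\le T(\sigma+\mathcal{O}(\gamma))$. Take independent keys $K_j$ uniform modulo $N_j+1$, and let $U=(U_0,K_1,\dots,K_{d-1})$. Publish $M_d$ and all the sums $M_j+K_j$. Then $Z_j$ is equivalent to $(M_d,\dots,M_j)$ together with independent noise. Apply Lemma~\ref{lem:code} and let $\gamma\to0$.
\end{proof}

\section{The Key-Rate Region (Proofs of Theorem~\ref{th:region} and Theorem~\ref{th:two})}\label{sec:region}

\subsection{Proof of Theorem~\ref{th:region}}

For achievability, split the labels at each level outside $J$ by $L^J_w(x)=L^J_v(x)L_w(x)/L_v(x)$. We call this the \emph{natural split}. It is well defined because $L_v>0$ at levels $2,\dots,d+1$. The costs are $\Delta_J=\sum_{j\in J}I(X;V_j|V_{j+1})$. So $a_j=I(X;V_j|V_{j+1})$ covers the family with $\sigma=0$, and Lemma~\ref{lem:inner} applies. If the inequalities are strict, a fixed $\gamma$ suffices, and $\delta_T=e^{-\Omega(T)}$.

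For the converse, take a $\delta$-private mechanism. Let $t$ be uniform on $[T]$, and put $X=X_t$ and $V_j=(t,X^{t-1},Z_j)$. This is a chain, and
\begin{equation}\label{eq:chainrule}
T\,I(X;V_j|V_{j+1})=\sum_{s=1}^TI(X_s;K_j|X^{s-1},Z_{j+1})=I(X^T;K_j|Z_{j+1})\le H(K_j|Z_{j+1}).
\end{equation}
The right side is at most $H(K_j)$, and its sum over $j$ is $H(K_1,\dots,K_{d-1}|C)\le H(U)$. The estimate $Y_{j,t}$ is a function of $V_j$. The other samples are independent of $X_t$, so averaging the privacy inequality over them shows that each privacy excess is at most $k^2\delta$. Apply Lemma~\ref{lem:compact} to the conditional entropies, the least losses and the privacy excesses, which are at most $3d$ functionals. A limit point as $T\to\infty$ is attained by a chain with zero excess, which is private. \qed

\subsection{Proof of Theorem~\ref{th:two}}

Let $f\in\{1,2\}$ be the first index with $\epsilon_f<\infty$. By assumption $f\ge d-1$. Given a private chain, define $L^J$ by freezing every level $j$ with $f\le j\le\max J$. If $f=2$ and $1\notin J$, use the natural split at level $1$. Every label at a finite level is then a multiple of the true label of that node or of an ancestor, so the family is private. It is covered by
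\[
a_d=I(X;V_f),\qquad a_j=I(X;V_j|V_{j+1})\quad(j<d).
\]
If $f=d$, or if $\epsilon_d=0$ and level $d$ is omitted, then $\sigma=0$ and Lemma~\ref{lem:inner} finishes the proof. Otherwise $f=d-1$ and $\sigma=a_f$. The key rates are right, but $R$ is too large by $a_f$. We remove the excess by letting $K_f$ also drive the encoder.

Take the code built in the proof of Lemma~\ref{lem:code}, and write $N=N_f$ and $B=\mathbf 1\{M_f=0\}$. Choose independent uniform shifts $s(m)\in\mathbb{Z}_N$, one for each value $m$ of $M_d$. Let $W=M_f+s(M_d)\bmod N$ if $B=0$, and let $W$ be a fresh uniform element of $\mathbb{Z}_N$ if $B=1$.

The labeling $L^{\{d\}}$ has the label $P(v)\mathbf 1$ at each node $v$ of level $f$, so $F_\bv\le e^{Ta_d'}P(\bv)$ at that level. By~\eqref{eq:prefix}, each pair $(M_d,M_f)$ with $B=0$ has probability at most $e^{-\gamma T}/N$. For fixed $\bx$ and $r\in\mathbb{Z}_N$, the quantity $N\Pr[W=r,B=0|\bx]$ is therefore a sum over $m$ of independent terms in $[0,e^{-\gamma T}]$, with mean $\Pr[B=0|\bx]$. The same is true with the event $\{B=0\}$ intersected with $\mathcal{E}_\bx$. By Bernstein's inequality and a union bound, we can fix the shifts so that for all $\bx$ and $r$,
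\begin{equation}\label{eq:bin}
N\Pr[W=r|\bx]=1\pm e^{-\Omega(T)},\qquad \Pr[\mathcal{E}_\bx|\bx,W=r]=\mathcal{O}(\gamma).
\end{equation}

Let $K_f=(W',B')$ be uniform on $\mathbb{Z}_N\times\{0,1\}$. The user samples $M=(M_d,\dots,M_1)$ from its law given $\bx$ and $W=W'$. She publishes $M_d$ and $B\oplus B'$ and, if $f=2$, also $M_1+K_1$ for a uniform $K_1$. By~\eqref{eq:bin}, the law of $(M,W')$ is pointwise within a factor $1\pm o(1)$ of the original law of $(M,W)$.

Up to independent noise, analyst $d$ sees $M_d$ and analyst $f$ sees $(M_d,B,W')$. The triple $(M_d,B,W)$ is a randomized function of $(M_d,M_f)$, and it determines $M_f$. So Lemma~\ref{lem:code}(b) still holds up to $o(1)$, and the margin in Lemma~\ref{lem:code}(c) gives pure privacy.

Finally, given $(\bx,W')$, every possible nonzero output outside $\mathcal{E}_\bx$ has probability at least $\frac N2e^{-T(\sigma+\mathcal{O}(\gamma))}\ge e^{-\mathcal{O}(\gamma)T}$. By~\eqref{eq:bin} and Lemma~\ref{lem:seed}, the sampling needs only $\mathcal{O}(\gamma)T$ further nats. Let $\gamma\to0$. \qed

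\section{Pure Privacy with Three or More Levels (Proof of Theorem~\ref{th:pure})}\label{sec:pure}

In this section bits take the values $\pm1$.

\begin{lemma}\label{lem:rigid}
Let $\epsilon_j>0$. Suppose that bits $Y_1,\dots,Y_j$ satisfy $\Pr[Y_i\ne X]\le z_i$, and that $(Y_i,\dots,Y_j)$ is $\epsilon_i$-LDP, for each $i\le j$. Then $(X,Y_1,\dots,Y_j)$ has the law of the cascade.
\end{lemma}

\begin{proof}
Privacy gives $|\E[X|Y_i,\dots,Y_j]|\le\theta_i$, and $\E[XY_i]\ge\theta_i$. Hence $\E[X|Y_i,\dots,Y_j]=\theta_iY_i$. By the tower property, $\E Y_j=0$ and $\E[Y_i|Y_{i+1},\dots,Y_j]=(\theta_{i+1}/\theta_i)Y_{i+1}$. These equations determine the joint law, and the cascade satisfies the hypotheses.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

Take pure mechanisms that achieve an optimal tuple, and fix $j<d$. By Lemma~\ref{lem:rigid}, applied to any limit point, the law of $(X_t,Y_{1,t},\dots,Y_{j,t})$ averaged over $t$ converges to that of the cascade. For $i<j$ let
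\[
S_i=\{t:\ Y_{i,t}\ne Y_{i+1,t}=\dots=Y_{j,t}\}.
\]
These sets are disjoint, and $S_i$ is a function of $Z_i$. For a uniform $t$ we have $\Pr[t\in S_i]\to\alpha_{ij}$ and $\Pr[X_t\ne Y_{i,t}\,|\,t\in S_i]\to z_i$.

Let $\mu_i(\bx)=\Pr[X^T=\bx|Z_i]$. The prior is uniform, so pure privacy gives $\Lip(\mu_i)\le\epsilon_i$. For any random database $X'$ defined jointly with the views, put
\[
\Gamma_i(X')=\E[-\ln\mu_i(X')]-H(X'|Z_i).
\]
This is the divergence of the law of $(X',Z_i)$ from that of $(X^T,Z_i)$. By data processing it is nonincreasing in $i$.

We now push the database towards $Y_j^T$ in stages, without changing the views. Fix $b_i\in[z_i,1)$ and let $X^{(0)}=X^T$. For $i=1,\dots,j-1$, obtain $X^{(i)}$ from $X^{(i-1)}$ by overwriting each coordinate $t\in S_i$ with $Y_{j,t}=-Y_{i,t}$, independently with probability $(b_i-z_i)/(1-z_i)$. On average this changes $T\alpha_{ij}(b_i-z_i)+o(T)$ coordinates.

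Let $\xi\sim\mathrm{Bern}(z_i)$ and $\xi'\sim\mathrm{Bern}(b_i)$ be indicators of disagreement with $Y_i$ before and after such an overwriting. Then
\begin{align*}
H(X^{(i)}|Z_i)-H(X^{(i-1)}|Z_i)&=H(X^{(i)}|X^{(i-1)},Z_i)-H(X^{(i-1)}|X^{(i)},Z_i)\\
&\ge T\alpha_{ij}\big(H(\xi'|\xi)-H(\xi|\xi')\big)-o(T)\\
&=T\alpha_{ij}\big(h(b_i)-h(z_i)\big)-o(T).
\end{align*}
In the middle step, the first term is evaluated using the independence of the overwritings, and the second is bounded using subadditivity and concavity of conditional entropy. Since $\Lip(\mu_i)\le\epsilon_i$ and $\epsilon_i(b_i-z_i)-h(b_i)+h(z_i)=\KL(b_i\|z_i)$, we obtain
\[
\Gamma_{i+1}(X^{(i)})\le\Gamma_i(X^{(i)})\le\Gamma_i(X^{(i-1)})+T\alpha_{ij}\KL(b_i\|z_i)+o(T).
\]
As $\Gamma_1(X^{(0)})=0$, the final database $X'=X^{(j-1)}$ satisfies
\begin{equation}\label{eq:gamma}
\Gamma_j(X')\le T\sum_{i<j}\alpha_{ij}\KL(b_i\|z_i)+o(T).
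\end{equation}

Let $s=\sum_{i<j}\alpha_{ij}(b_i-z_i)$. Up to $o(T)$, the expected Hamming distance from $X'$ to $X^T$ is $Ts$, and to $Y_j^T$ it is $T(z_j-s)$. Bounding entropy by cross-entropy, for every $\lambda$,
\begin{equation}\label{eq:gibbs}
H(X'|Z_j)\le T\big[\lambda(z_j-s)+\ln(1+e^{-\lambda})\big]+o(T)=T\big[h(z_j)+\KL(z_j\|z(\lambda))-\lambda s\big]+o(T).
\end{equation}

By privacy and the chain rule, $Th(z_{j+1})\le H(X^T|Z_{j+1})=\E[-\ln\mu_{j+1}(X^T)]$. Moreover, $\mu_{j+1}$ is the average of $\mu_j$ over $K_j$, so $\mu_{j+1}(\bx)\ge P_{K_j|Z_{j+1}}(K_j|Z_{j+1})\,\mu_j(\bx)$ for every $\bx$. Therefore
\begin{align*}
Th(z_{j+1})&\le\E[-\ln\mu_{j+1}(X')]+T\epsilon_{j+1}s+o(T)\\
&\le H(K_j|Z_{j+1})+\Gamma_j(X')+H(X'|Z_j)+T\epsilon_{j+1}s+o(T).
\end{align*}
Substituting~\eqref{eq:gamma} and~\eqref{eq:gibbs} gives
\[
\frac{H(K_j|Z_{j+1})}T\ge h(z_{j+1})-h(z_j)-\KL(z_j\|z(\lambda))+\sum_{i<j}\alpha_{ij}\big[(\lambda-\epsilon_{j+1})(b_i-z_i)-\KL(b_i\|z_i)\big]-o(1).
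\]
For $\lambda\ge\epsilon_{j+1}$, the maximum of the bracket over $b_i\in[z_i,1)$ is $\psi_{z_i}(\lambda-\epsilon_{j+1})$. This proves the bound on $R_j$. The bound on $R$ follows from $\sum_jH(K_j|Z_{j+1})\le H(U)$. Part (1) is proved.

\subsection{The Exact Rate of the Last Key}

Let $\epsilon_d=0$ and $m=d-1$, and use the cascade chain $V_i=(Y_i,\dots,Y_m)$. Let $A$ be the largest $i<m$ with $Y_i\ne Y_m$, or $0$ if there is none. Write $\alpha_i=\Pr[A=i]$, which equals $\alpha_{im}$ for $i\ge1$. Given $Y_m$ and $A=i$, the event $X\ne Y_m$ has probability $1-z_i$ if $i\ge1$, and $z_1$ if $i=0$. So $z_m=\alpha_0z_1+\sum_{i\ge1}\alpha_i(1-z_i)$.

For $j=m$, the objective in~\eqref{eq:penalty} has slope $1/2-z_m>0$ at $0$ and limiting slope $-\alpha_0z_1<0$. Its maximizer $\lambda$ is thus positive and stationary. With $\phi(p)=pe^{-\lambda}/(1-p+pe^{-\lambda})$, stationarity reads
\begin{equation}\label{eq:stat}
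z(\lambda)=\alpha_0z_1+\sum_{i\ge1}\alpha_i\,\phi(1-z_i).
\end{equation}
Define a new joint law $P'$ as follows. Keep the law of $(Y_m,A)$ and the conditional law of $V_1$ given $(Y_m,A,X)$. For $i\ge1$, change the conditional probability of $X\ne Y_m$ from $1-z_i$ to $\phi(1-z_i)$. By~\eqref{eq:stat}, $P'(X\ne Y_m|Y_m)=z(\lambda)$. For a node $v$ with $Y_m=y$, set
\[
L'_v(x)=\tfrac12P'(v\,|\,X=x,\,Y_m=y).
\]
This is a labeling in which level $m$ is frozen. By Bayes' rule, with $\zeta_v=P'(X\ne y|v)$,
\begin{equation}\label{eq:ratio}
\ln\frac{L'_v(y)}{L'_v(-y)}=\ln\frac{1-\zeta_v}{\zeta_v}-\lambda .
\end{equation}

We check that $L'$ is private. At the node $v_i$ of level $i$ where $A=i$, the value of~\eqref{eq:ratio} is $-\epsilon_i$. So $L'$ is a constant multiple of $L$ at $v_i$, and hence on its whole subtree. Now let $v$ be the node of level $l$ where $Y_l=\dots=Y_m=y$. Its label is $\frac12\mathbf 1-\sum_{l\le i<m}L'_{v_i}$, so~\eqref{eq:ratio} is nonnegative. Also, $z_l$ is an average of $z_1$ and of the numbers $1-z_i$ with $i<l$, while $\zeta_v$ is the same average of $z_1$ and of the numbers $\phi(1-z_i)$. Since $\phi$ is convex and $\phi(z_1)\le z_1$, we get $\zeta_v\ge\phi(z_l)$. Thus~\eqref{eq:ratio} is at most $\epsilon_l$.

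The cost of $L'$ is $\ln2+\E\ln(P/P')+\E\ln P'(X|Y_m)$, where the middle term is the divergence between the two joint laws. It equals
\[
\ln2+\sum_{i\ge1}\alpha_i\psi_{z_i}(\lambda)-h(z_m)-\KL(z_m\|z(\lambda))=h(z_d)-h(z_m)+\pi_m .
\]
For $J\subseteq[m]$, let $L^J$ follow $L'$ if $m\in J$, and $L$ otherwise, until it meets a level in $J\setminus\{m\}$. Freeze that level and all later ones. This family is private and has finite costs. It is covered by $a_m=\Delta_{\{m\}}$ and large enough $a_1,\dots,a_{m-1}$. If $d=3$ we may take $a_1=\Delta_{\{1\}}=h(z_2)-h(z_1)$, since $\Delta_{\{1,2\}}=\ln2-h(z_1)\le a_1+a_2$. Lemma~\ref{lem:inner} gives part (2).

\subsection{The Total Key Rate}

Insert extra levels between consecutive positive levels until $q_j\le\eta$ for every such pair. Merging keys afterwards gives a mechanism for the original levels. Implied constants below depend only on $\epsilon_1$.

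We use the cascade chain, and build a private family by describing the split at a level $j\notin J$. Fix a node $v$ at level $j+1$ with $Y_{j+1}=y$, and write $L^J_v(x)=u(x)L_v(x)$. If this label is private, then $\lambda_v=\ln(u(-y)/u(y))$ lies in $[0,2\epsilon_{j+1}]$. Let $w$ be the child with $Y_j=-y$, and let $w'$ be the other child. Set
\[
L^J_w=cL_w,\qquad L^J_{w'}=L^J_v-cL_w,\qquad\text{where}\quad \frac1c=\frac{z_j}{u(y)}+\frac{1-z_j}{u(-y)} .
\]
When $u\equiv1$ this is the true split. Since $u(y)\le c\le u(-y)$, we have $L^J_{w'}(y)\le u(y)L_{w'}(y)$ and $L^J_{w'}(-y)\ge u(-y)L_{w'}(-y)>0$. Hence $L^J_{w'}(y)\le e^{\epsilon_j}L^J_{w'}(-y)$. In the other direction,
\[
e^{\epsilon_j}L^J_{w'}(y)-L^J_{w'}(-y)=e^{\epsilon_j}L^J_v(y)-L^J_v(-y)\ge0 .
\]
So both new labels are positive and private. Freezing also preserves these properties.

Let $\Phi_j=\E\ln(L_{V_j}(X)/L^J_{V_j}(X))$, so that $\Phi_1=\Delta_J$. At a frozen level, $\Phi_j=\Phi_{j+1}+I(X;V_j|V_{j+1})$. We claim that at the other levels
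\begin{equation}\label{eq:amp}
\Phi_j\le\big(1+q_j+\mathcal{O}(q_j^2)\big)\Phi_{j+1}.
\end{equation}
Both sides vanish if no level has been frozen yet, so assume $q_j\le\eta$. First, $\E[-\ln u(X)|v]=\psi_{z_{j+1}}(\lambda_v)-\ln\E[u(X)|v]$, and $\E[u(X)|v]$ averages to $1$ over $v$. By Jensen's inequality,
\begin{equation}\label{eq:phi}
\Phi_{j+1}\ge\sum_vP(v)\,\psi_{z_{j+1}}(\lambda_v).
\end{equation}
Next, let $p_x=L_w(x)/L_v(x)$ and $\kappa_x=cp_x/u(x)$ be the shares of $w$ under the two labelings. Then $\Phi_j-\Phi_{j+1}=\sum_vP(v)\,\E[\KL(p_X\|\kappa_X)|v]$. The choice of $c$ gives
\[
\E[\kappa_X|v]=\E[p_X|v]=q_j,\qquad \E[p_X\ln(p_X/\kappa_X)|v]=q_j\psi_{z_j}(\lambda_v).
\]
We also have $\kappa_x=\mathcal{O}(q_j)$, $|\kappa_x-p_x|=\mathcal{O}(q_j\lambda_v)$ and
\[
(1-p)\ln\frac{1-p}{1-\kappa}\le\kappa-p+\frac{(\kappa-p)^2}{1-\kappa}.
\]
Therefore $\E[\KL(p_X\|\kappa_X)|v]\le q_j\psi_{z_j}(\lambda_v)+\mathcal{O}(q_j^2\lambda_v^2)$. The function $\psi_{z_j}$ and its derivative vanish at $0$, and $\psi_{z_j}''$ is the logistic density centered at $\epsilon_j$. So $\psi_{z_j}\le e^{\epsilon_j-\epsilon_{j+1}}\psi_{z_{j+1}}=(1+\mathcal{O}(q_j))\psi_{z_{j+1}}$, and $\lambda_v^2=\mathcal{O}(\psi_{z_{j+1}}(\lambda_v))$. Together with~\eqref{eq:phi}, this proves~\eqref{eq:amp}.

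Now $q_j=\frac12(1-\theta_{j+1}/\theta_j)\le\frac12\ln(\theta_j/\theta_{j+1})$. Iterating~\eqref{eq:amp} shows that, for some $\beta=\frac12+\mathcal{O}(\eta)$, the family is covered by
\[
a_j=I(X;V_j|V_{j+1})\,(\theta_1/\theta_j)^{\beta}.
\]
We have $I(X;V_j)=\iota(\theta_j)$, where $\iota(\theta)=\sum_{r\ge1}\theta^{2r}/(2r(2r-1))$ and $\theta_{d+1}=0$. Integrating term by term, for $l\in\{d,d+1\}$,
\[
\sum_{j<l}a_j\le\int_{\theta_l}^{\theta_1}\iota'(\theta)\Big(\frac{\theta_1}{\theta}\Big)^{\beta}d\theta\le\frac2{2-\beta}\big(\iota(\theta_1)-\iota(\theta_l)\big).
\]
The case $l=d$ bounds the sum of the key rates. The case $l=d+1$ gives $\sigma\le\frac{\beta}{2-\beta}\,\iota(\theta_1)$. Apply Lemma~\ref{lem:inner} and let $\eta\to0$. Since $\Rp$ is closed, part (3) follows. \qed

\section{Sequence of Distribution Estimation (Proof of Theorem~\ref{th:est})}\label{sec:est}

\textbf{Upper bound.} Fix the chain, and take a mechanism from Section~\ref{sec:region} for the uniform source, which satisfies Lemma~\ref{lem:code}(b). Before applying it, the user permutes the time indices and, separately at each time, permutes the alphabet. She publishes these permutations. Privacy is unchanged, since they map neighbors to neighbors. Let $\hat\nu_{j,t}$ be the posterior vector of the node that analyst $j$ decodes for the original time $t$, written in the original alphabet.

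Suppose first that the permutations are uniform, and write $\chi^2=\chi^2(V_j)$. For every $\bx$, the permuted database is uniform and independent of the time permutation. So the entry of $\hat\nu_{j,t}$ at $x_t$ has mean $\E\,\nu_{V_j}(X)+\mathcal{O}(\gamma)=(1+\chi^2)/k+\mathcal{O}(\gamma)$, and the other entries have equal means by symmetry. With $\mathbf e_x$ the $x$th unit vector,
\[
\E[\hat\nu_{j,t}|\bx]=\bp_0+\frac{\chi^2}{k-1}(\mathbf e_{x_t}-\bp_0)+\mathcal{O}(\gamma),\qquad
\E\big[\|\hat\nu_{j,t}-\bp_0\|_2^2\,\big|\,\bx\big]=\frac{\chi^2}k+\mathcal{O}(\gamma).
\]
These are $e^{\mathcal{O}(T)}$ expectations of bounded variables. By Hoeffding's inequality, the estimates still hold when the permutations are drawn from a suitable fixed list of $\mathcal{O}(T/\gamma^2)$ choices. For fixed $\gamma$ this adds $o(T)$ to $H(U)$.

If $\chi^2=0$ there is nothing to prove. Otherwise, let $\hat\bp^{(t)}_j$ be the average over the users of $\bp_0+\frac{k-1}{\chi^2}(\hat\nu_{j,t}-\bp_0)$. The users are independent, so
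\[
r_j\le\frac1n\Big(\frac{(k-1)^2}{k\chi^2}+\mathcal{O}(\gamma)\Big)+\mathcal{O}(\gamma^2).
\]
Take $\gamma=1/n$, and take $T$ large enough for each $n$.

\textbf{Lower bound.} Draw the $\bp^{(t)}$ independently from a smooth prior supported on $\{\bp:\max_x|kp_x-1|\le\rho\}$, with finite Fisher information $\mathcal{J}_\rho$. Fix $t$. Reveal to the analyst all $\bp^{(s)}$ with $s\ne t$, and all samples before time $t$. Each user's sample $X_t$ is then seen through a chain $V_j=(X^{t-1},Z_j)$. Its labels do not depend on $\bp^{(t)}$, and its privacy excesses are at most $k^2\delta$.

Let $\bar L_v$ be the mean entry of $L_v$. In orthonormal coordinates on the simplex, the Fisher information of $V_j$ has trace
\[
\sum_v\frac{\|L_v-\bar L_v\mathbf 1\|_2^2}{\langle\bp^{(t)},L_v\rangle}\le\frac1{1-\rho}\sum_v\frac{\|L_v-\bar L_v\mathbf 1\|_2^2}{\bar L_v}=\frac{k\,\chi^2(V_j)}{1-\rho}.
\]
In particular, $\chi^2(V_j)$ is a functional. The van Trees inequality~\cite{GL} states that the Bayes squared error in dimension $k-1$ is at least $(k-1)^2$ divided by the sum of the expected Fisher trace and $\mathcal{J}_\rho$. Let $\bar\chi_j^2$ be the average of $\chi^2(V_j)$ over the users, the times and the prior. By Jensen's inequality,
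\[
r_j\ge\frac{(k-1)^2}{nk\bar\chi^2_j/(1-\rho)+\mathcal{J}_\rho}.
\]

The bound on the sum in~\eqref{eq:chainrule} holds for every value of the parameters. The entropy $H(X|V_j)$ is a minimum of linear functions of the law of $X$ with nonnegative coefficients. So it changes by at most $\rho\ln k$ when $\bp^{(t)}$ is replaced by $\bp_0$. The averaged functionals for a uniform $X$ therefore satisfy~\eqref{eq:region} up to $2\rho\ln k+o(1)$. By Lemma~\ref{lem:compact}, they are the functionals of a single chain, and so is any limit point. Letting $n\to\infty$ and then $\rho\to0$ gives the required private chain. \qed

\appendix

\section{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

Scaling two trees by weights that sum to one and joining them at the root gives convexity. To bound the number of children, fix a node. Attach to each child $w$ the vector in $\mathbb{R}^{k+m}$ formed by $L_w$ and by the contributions of its subtree to the $m$ functionals. By Carath\'eodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $k+m$ of them. Rescale those subtrees by the coefficients and delete the others. By homogeneity, the label of the node and all the functionals are unchanged. Do this at every node, starting from the root. The set of values is thus a continuous image of the set of labelings of the complete $(k+m)$-ary tree of depth $d$, which is compact. \qed

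\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}

Give $U_0$ a first group of $\lceil A/\gamma\rceil$ equal atoms with total mass $1-2\gamma$. Each has mass at most $\gamma/A$. For one of the distributions, round the masses of its distinguished points down to multiples of the atom mass. This loses at most $\gamma$ and leaves at least $1-2\gamma$. So all the atoms can be assigned to points without exceeding the mass of any point.

Each distribution now has a remainder of mass $2\gamma$. Represent each remainder by a partition of $[0,2\gamma]$ into at most $N$ intervals. The cells of the common refinement, of which there are at most $mN$, form the second group of atoms. The entropy bound follows by conditioning on the group. \qed

\end{document}
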